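# Two short proofs for the analysis of two-stage experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage experiment, households are randomized first and individuals within treated households second. Basse and Feller (2018) showed that the randomization-based variance estimator for this design is conservative, and that least squares with HC2 standard errors reproduces it exactly. We give short, self-contained proofs of both results at full strength. For the first, we draw two disjoint treated–control pairs of households and compute the expected product of their differences in two ways. No formula for the variance of the estimator is needed. For the second, we use the fact that all households in an arm hold equal shares of that arm's treatment cells. One argument then covers the individual-level, household-level, and weighted regressions, without evaluating any matrix product entry by entry.

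## 1 Introduction

Treating one member of a household can change the outcomes of the others. Experimenters measure such spillovers by randomizing twice, once across households and once within them (Hudgens and Halloran, 2008). Basse and Feller (2018), henceforth BF, study the design in which each treated household has one treated member.

BF have two headline results. The first is that a Neyman-type variance estimator is conservative for every weighted estimand (BF Theorem 5.1; numbers refer to the arXiv version). The second is that regression returns the same point and variance estimates (BF Theorem 6.1, with household-level and weighted versions in Theorems 6.2 and 6.3). Mukerjee and Dasgupta (2019) and Zhao and Ding (2022) give related results for split-plot designs. Imai, Jiang, and Malani (2021) and Jiang, Imai, and Malani (2023) allow several treated individuals per cluster.

We reprove all four of BF's theorems. The contribution lies in the proofs.

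First, we prove conservativeness directly. The usual route derives the variance of the point estimator, derives the mean of the variance estimator, and subtracts. Both calculations involve within- and between-household variance components, nearly all of which cancel. We obtain the difference without making either calculation, and the same argument gives unbiasedness. Neyman's (1923) theorem is not used.

Second, we derive the three regression theorems together from one counting property of the design. The proof uses only that least squares on cell indicators computes cell means.

Sections 2–4 describe the design, estimands, and estimators. Sections 5 and 6 state the results and compare the arguments with earlier ones. Section 7 discusses their scope. Complete proofs are in the supplementary materials at the end.

## 2 Setup and assumptions

We adopt BF's setting. There are $N$ households, and household $i$ has $n_i\ge2$ members, indexed by $j$. Let $H_i$ and $Z_{ij}$ be the household and individual treatment indicators, collected in $\mathbf H$ and $\mathbf Z$.

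### 2.1 Potential outcomes

**Assumption 1 (Partial interference).** A household's outcomes depend only on the assignments of its own members.

**Assumption 2 (Stratified interference).** The outcome of an untreated member of a treated household does not depend on which other member is treated.

In the design below, each individual therefore has three fixed potential outcomes $Y_{ij}(h,z)$, for $(h,z)\in\{(1,1),(1,0),(0,0)\}$. We observe $Y_{ij}^{\rm obs}=Y_{ij}(H_i,Z_{ij})$.

### 2.2 Assignment mechanism

A uniformly random set of $N_1$ households is treated, and the other $N_0=N-N_1$ are controls. Independently in each treated household, one uniformly chosen member is treated. We take $N_0,N_1\ge2$, since the variance estimators are otherwise undefined.

*Arm* $h$ consists of the households with $H_i=h$. *Cell* $(h,z)$ consists of the individuals with $(H_i,Z_{ij})=(h,z)$. When household $i$ is in arm $h$, it has $m_i(h,z)$ members in cell $(h,z)$, where

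$$m_i(1,1)=1,\qquad m_i(1,0)=n_i-1,\qquad m_i(0,0)=n_i .$$

## 3 Estimands

We handle both effects at once: fix $z=1$ for the *primary* effect or $z=0$ for the *spillover* effect. Given fixed weights $w_i^*$, the estimand is

$$\tau=\sum_{i=1}^N w_i^*\sum_{j=1}^{n_i}\{Y_{ij}(1,z)-Y_{ij}(0,0)\}.$$

The choice $w_i^*=1/(Nn_i)$ weights households equally, and $w_i^*=1/\sum_k n_k$ weights individuals equally.

Following BF, absorb the weights into transformed outcomes $Y^w_{ij}=Nn_iw_i^*\,Y_{ij}$. Set

$$a_i=\frac1{n_i}\sum_j Y^w_{ij}(1,z),\qquad b_i=\frac1{n_i}\sum_j Y^w_{ij}(0,0),\qquad \tau_i=a_i-b_i .$$

Then $\tau$ is the mean of $\tau_1,\dots,\tau_N$. Write $V_a$, $V_b$, and $V_\tau$ for the variances of these three lists, with divisor $N-1$. In BF's notation, $V_\tau$ is $V_P^w$ or $V_S^w$.

## 4 Estimation

Let $U_i$ be household $i$'s mean observed transformed outcome. The mean is over its members in cell $(1,z)$ if $H_i=1$, and over all its members if $H_i=0$. Let $\bar U_h$ be the mean of the $U_i$ in arm $h$, and define

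$$\hat\tau=\bar U_1-\bar U_0 .$$

This is BF's inverse probability weighted estimator. Indeed, a member of household $i$ falls in a given cell of arm $h$ with probability $(N_h/N)(m_i/n_i)$. Dividing $w_i^*$ by this probability gives $Nn_iw_i^*/(N_hm_i)$, which is the coefficient of that member's outcome in $\bar U_h$.

Each $U_i$ averages over a fixed number of members, and all members are equally likely to be included. Hence:

> **(M)** Given $\mathbf H$, the $U_i$ are independent, with mean $a_i$ if $H_i=1$ and mean $b_i$ if $H_i=0$.

## 5 Variance

### 5.1 Estimated and theoretical variance

BF's variance estimator is

$$\hat V=\frac{s_1^2}{N_1}+\frac{s_0^2}{N_0},\qquad s_h^2=\frac1{N_h-1}\sum_{i:H_i=h}(U_i-\bar U_h)^2 .$$

**Theorem 5.1 (BF Proposition 1 and Theorem 5.1).** *For any household sizes and weights, $\mathbb E\hat\tau=\tau$ and*

$$\mathbb E\hat V-\operatorname{Var}(\hat\tau)=\frac{V_\tau}{N}.$$

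*Thus $\hat V$ is conservative, and it is unbiased exactly when $V_\tau=0$.*

The idea is to study $\hat\tau^2-\hat V$. Subtracting $\hat V$ removes every square $U_i^2$ from $\hat\tau^2$ and leaves only products from distinct households. The expectations of these products involve no within-household variances.

The exact variance, which is usually the first step, becomes a consequence. Neither of our theorems depends on it.

**Proposition 1 (BF Proposition 3).** *Let $\sigma_i^2=n_i^{-1}\sum_j\{Y^w_{ij}(1,z)-a_i\}^2$. Let $\Sigma$ be the mean over households of $\sigma_i^2$ if $z=1$, and of $\sigma_i^2/(n_i-1)^2$ if $z=0$. Then*

$$\operatorname{Var}(\hat\tau)=\frac{\Sigma+V_a}{N_1}+\frac{V_b}{N_0}-\frac{V_\tau}{N}.$$

### 5.2 Relation to earlier proofs

BF, Mukerjee and Dasgupta (2019, Theorems 1 and 2), and Jiang et al. (2023, Theorems 2 and 3) all give a variance formula such as Proposition 1 before turning to conservativeness.

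General frameworks offer other routes. Mukerjee, Dasgupta, and Rubin (2018) and Klosin and Roth (2026) start from a variance expansion in joint assignment probabilities. To recover Theorem 5.1, one must then compute those probabilities and match the resulting quadratic form with $\hat V$. Park and Wager (2026) obtain Neyman-type bounds from a Poincaré inequality and a spectral gap.

Our proof needs no variance formula, joint assignment probabilities, or spectral bound. It uses (M), the symmetry of the first stage, and a one-line identity.

Its ingredients have clear precedents. Averages over distinct sampled units are unbiased for their population counterparts, a principle developed by Tukey (1950). Wang and Lindsay (2014) estimate the variance of a U-statistic by its square minus an average over disjoint subsamples. Mukerjee and Dasgupta (2019, Proposition 2) observe that products of effects in distinct clusters are estimable, and use this to modify the variance estimator after finding its bias. Here such products supply the entire proof.

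## 6 Regression-based estimation

### 6.1 Individual- and household-level regression

BF regress an outcome on an intercept and the indicators of cells $(1,1)$ and $(1,0)$. There are two versions, each with its rows partitioned into *blocks*.

* **Individual level.** All $n_i=n$ and $w_i^*=1/(Nn)$, so $Y^w=Y$. Each individual is a row, with outcome $Y^{\rm obs}_{ij}$. Each household is a block.
* **Household level.** Sizes and weights are arbitrary. A household has one row for each cell it meets, and the outcome is its mean observed transformed outcome in that cell. Each of these $2N_1+N_0$ rows is its own block.

Let $X$ be the design matrix, $P=X(X^\top X)^{-1}X^\top$ the hat matrix, and $e$ the vector of least squares residuals. A subscript $s$ denotes restriction to block $s$. The HC2 covariance estimator of Bell and McCaffrey (2002) is

$$(X^\top X)^{-1}\Big\{\sum_s X_s^\top(I-P_{ss})^{-1/2}e_se_s^\top(I-P_{ss})^{-1/2}X_s\Big\}(X^\top X)^{-1},\tag{1}$$

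with symmetric square roots. It is the cluster-robust estimator in the first version and the ordinary heteroskedasticity-robust estimator in the second. Let $\hat\beta$ be the fitted coefficient on the indicator of cell $(1,z)$, and let $\hat V_{\rm hc2}$ be the corresponding diagonal entry of (1).

**Theorem 6.1 (BF Theorems 6.1–6.3).** *In both regressions, for every realized assignment,*

$$\hat\beta=\hat\tau\qquad\text{and}\qquad\hat V_{\rm hc2}=\hat V .$$

*In particular, $\hat\beta$ is unbiased for $\tau$ and $\hat V_{\rm hc2}$ is conservative.*

The individual-level case is BF Theorem 6.1. The household-level case is BF Theorem 6.3, which contains BF Theorem 6.2. Both cases follow from a property that is immediate from the descriptions above, with cells now regarded as sets of rows:

> **(S)** Each block lies in a single arm $h$ and holds exactly the fraction $1/N_h$ of every cell it meets.

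### 6.2 Relation to earlier proofs

Samii and Aronow (2012) proved the corresponding identity for completely randomized experiments. The closest arguments for two-stage designs are those of Imai et al. (2021) and Jiang et al. (2023, Theorem S1), who treat weighted least squares in more general designs.

As we recall those proofs, they use a cell-mean parametrization, compute the Gram matrix and the leverage blocks, observe that cell indicators are eigenvectors, and multiply out the sandwich. We have not rechecked those supplementary proofs or consulted BF's, and we claim no novelty for the eigenvector observation.

The simplification here is that (S) replaces those calculations. It gives the point estimate, the eigenvalue, and the residual sums directly. It also holds for both kinds of block, so the three theorems need only one proof.

## 7 Discussion

The two results have separate causes. Conservativeness comes from symmetry across households, and the regression identity comes from equal shares of cells.

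The proof of Theorem 5.1 uses the second stage only through (M). It therefore holds for any second stage run independently across households, with a fixed rule for each household, once we define $a_i=\mathbb E(U_i\mid H_i=1)$ and take $\tau$ to be the mean of $a_i-b_i$. In particular, Assumption 2 serves only to express $a_i$ in terms of the $Y_{ij}(1,z)$.

Property (S) explains the restriction on household size. It fails for the individual-level regression when sizes vary within an arm, and aggregating to the household level restores it.

## Supplementary materials

### A. Proof of Theorem 5.1

If $x_1,\dots,x_m$ have mean $\bar x$ and variance $s^2$ (divisor $m-1$), the mean product of two distinct entries is

$$\frac{\sum_{k\ne l}x_kx_l}{m(m-1)}=\frac{m^2\bar x^2-\{m\bar x^2+(m-1)s^2\}}{m(m-1)}=\bar x^2-\frac{s^2}{m}.\tag{2}$$

After the experiment, draw two distinct treated households $T,T'$ uniformly at random. Independently, draw two distinct control households $C,C'$ in the same way. Put

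$$D=U_T-U_C,\qquad D'=U_{T'}-U_{C'} .$$

*Average over the draws first.* We have $\mathbb E(D\mid\mathbf Z)=\hat\tau$, and applying (2) within each arm gives

$$\mathbb E(DD'\mid\mathbf Z)=\Big(\bar U_1^2-\frac{s_1^2}{N_1}\Big)-2\bar U_1\bar U_0+\Big(\bar U_0^2-\frac{s_0^2}{N_0}\Big)=\hat\tau^2-\hat V .\tag{3}$$

*Now average over the second stage first.* Given $\mathbf H$, the four labels are independent of the second stage. So by (M), given $\mathbf H$ and the labels, $D$ and $D'$ are independent with means $a_T-b_C$ and $a_{T'}-b_{C'}$.

The first stage treats households symmetrically. Hence any two of the four labels form a uniformly random ordered pair of distinct households out of all $N$. Therefore $\mathbb ED=\tau$ and

$$\mathbb E(DD')=\mathbb E\{(a_T-b_C)(a_{T'}-b_{C'})\}=\mathbb E\{(a_T-b_T)(a_{T'}-b_{T'})\}=\tau^2-\frac{V_\tau}{N}.\tag{4}$$

The middle equality holds term by term, because each of the four products on either side involves such a pair. The last equality is (2) applied to $\tau_1,\dots,\tau_N$.

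Comparing the two computations gives $\mathbb E\hat\tau=\tau$ and

$$\mathbb E\hat V=\mathbb E\hat\tau^2-\tau^2+\frac{V_\tau}{N}=\operatorname{Var}(\hat\tau)+\frac{V_\tau}{N}.\qquad\blacksquare$$

### B. Proof of Theorem 6.1

The columns of $X$ are a basis for the vectors that are constant on cells. So $P$ replaces each entry of a vector by its cell mean, and $\hat\beta$ is the mean outcome in cell $(1,z)$ minus that in cell $(0,0)$. By (S), these means are $\bar U_1$ and $\bar U_0$. Hence $\hat\beta=\hat\tau$.

Let $c^\top$ be the row of $(X^\top X)^{-1}X^\top$ that produces $\hat\beta$. Since it takes this difference of means for every outcome vector, $c$ equals $\pm1/(\text{cell size})$ on the two compared cells and $0$ on the third. By (1),

$$\hat V_{\rm hc2}=\sum_s\{c_s^\top(I-P_{ss})^{-1/2}e_s\}^2 .\tag{5}$$

The matrix $P_{ss}$ pads a vector with zeros outside block $s$, takes cell means, and restricts to $s$. By (S), $N_hP_{ss}$ therefore takes cell means *within* the block. This is an orthogonal projection that fixes $c_s$. Thus $I-P_{ss}$ is positive definite, and

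$$(I-P_{ss})^{-1/2}c_s=(1-1/N_h)^{-1/2}c_s .$$

Each household $i$ has exactly one block with $c_s\ne0$. For that block, (S) shows that $c_s^\top e_s$ is $\pm1/N_h$ times the block's mean residual in the compared cell. That mean residual is $U_i-\bar U_h$. Substituting into (5),

$$\hat V_{\rm hc2}=\sum_{h=0}^1\ \sum_{i:H_i=h}\frac{(U_i-\bar U_h)^2}{N_h^2(1-1/N_h)}=\frac{s_1^2}{N_1}+\frac{s_0^2}{N_0}=\hat V .$$

Unbiasedness and conservativeness follow from Theorem 5.1. $\blacksquare$

*Remark on notation.* BF Theorem 6.2 writes the household-level estimator as

$$\frac{\sum_k\tilde e_k^{\,2}(G_k-\bar G)^2}{\{\sum_k(G_k-\bar G)^2\}^2},\qquad \tilde e_k=\frac{e_k}{\sqrt{1-P_{kk}}}.$$

Here $G_k$ indicates cell $(1,z)$, and the sums and the mean $\bar G$ run over the $N$ rows of the two compared cells. This expression is (5): since $\bar G=N_1/N$ and $\sum_k(G_k-\bar G)^2=N_1N_0/N$, we have $(G_k-\bar G)/\sum_l(G_l-\bar G)^2=c_k$.

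### C. Proof of Proposition 1

Let $v_i=\operatorname{Var}(U_i\mid H_i=1)$, and let $J$ be the treated member of household $i$.

* If $z=1$, then $U_i=Y^w_{iJ}(1,1)$, so $v_i=\sigma_i^2$.
* If $z=0$, then $U_i=\{n_ia_i-Y^w_{iJ}(1,0)\}/(n_i-1)$, so $v_i=\sigma_i^2/(n_i-1)^2$.

In both cases the $v_i$ have mean $\Sigma$.

By (2), the variance of a list is half the mean squared difference of two distinct entries. With $T,T'$ as in Section A, property (M) gives

$$\mathbb Es_1^2=\tfrac12\mathbb E(U_T-U_{T'})^2=\tfrac12\mathbb E\{(a_T-a_{T'})^2+v_T+v_{T'}\}=V_a+\Sigma .$$

Likewise $\mathbb Es_0^2=V_b$, since $U_i=b_i$ in control households. Substituting into $\operatorname{Var}(\hat\tau)=\mathbb E\hat V-V_\tau/N$ completes the proof. $\blacksquare$
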